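\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\wb}{\widehat\beta}
\newcommand{\ws}{\widehat\sigma}
\newcommand{\wE}{\widehat E}
\newcommand{\wj}{\widehat\jmath}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\cS}{\mathcal S}
\newcommand{\bd}{\mathbf d}
\newcommand{\bb}{\mathbf b}
\newcommand{\convd}{\stackrel{D}{\longrightarrow}}

\begin{document}

\title{Robust spline estimators in partially linear additive models under contamination: loss and recovery of the root-$n$ rate}
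\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
$MM$-estimators computed over spline spaces are designed for contaminated data, but in partially linear additive models their asymptotic normality has been established only when the model holds. We determine their behaviour under a family of smooth and arbitrarily small contaminations, without leverage points, in which the outliers prevail on a short range of one covariate. With about $n^\nu$ knots, the estimator of the linear component has two phase transitions. For $\nu<1/5$ it is asymptotically normal for almost every location of the outliers. For $1/5\le\nu<1/3$, and all but countably many locations, it has fluctuations of order $n^{-\nu}$ and a two-point limit law along a subsequence. For $1/3<\nu<1/2$ it converges at the cube-root rate to Chernoff's distribution. The loss of the root-$n$ rate occurs even without asymptotic bias, and no estimator of the same functional avoids it locally uniformly. We then show that replacing the minimizer of the profile criterion by a centroid restores root-$n$ fluctuations uniformly over a whole gross-error neighbourhood, with bias linear in the amount of contamination and an arbitrarily small loss of efficiency.
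\end{abstract}

\section{Introduction}

Partially linear additive models relate a response $Y$ to covariates $Z\in\R^q$ and $X\in[0,1]^p$ through
\begin{equation}\label{plam}
Y=\beta\tr Z+\eta(X)+\sigma\varepsilon,\qquad \eta(X)=\mu+\sum_{j=1}^p\eta_j(X_j).
\end{equation}
Much of their appeal is that $\beta$ can be estimated at the root-$n$ rate although the functions $\eta_j$ are unknown. Robust procedures for partially linear models include the spline $M$-estimators of He and Shi (1996) and the kernel method of Bianco and Boente (2004). To resist high-leverage outliers, Boente \textsl{et al.} (2020) combined $B$-splines with the $MM$-estimators of Yohai (1987), which minimize a bounded loss. Boente and Mart\'{\i}nez (2021) developed this approach for model \eqref{plam}. They obtained the asymptotic normality of the estimator $\wb$ when the model holds with symmetric errors, and they proposed standard errors for samples that contain outliers.

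Such standard errors presuppose that $\wb$ still has normal fluctuations of order $n^{-1/2}$ when the data are contaminated. In parametric models, results of this kind are a central part of the theory. Salibi\'an-Barrera and Zamar (2004) and Omelka and Salibi\'an-Barrera (2010) give conditions for asymptotic normality uniformly over contamination neighbourhoods. The results for bounded losses in growing dimension do not settle the question. Smucler (2016) treats correctly specified linear models, and Cattaneo \textsl{et al.} (2024) assume that the minimizer of the population criterion is smooth.

That smoothness is what contamination destroys. Outliers that form a tiny fraction of the sample may be in the majority on a short range of $X_1$. A fit based on a bounded loss follows them there and ignores them elsewhere, so its population version jumps. A spline can imitate the jump only at positions tied to the knots, and $\wb$ depends to first order on the position that is selected. For the contaminations of Section \ref{sec:cont} and a number of knots of order $n^\nu$, we prove that the outcome is as follows.

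\begin{center}
\begin{tabular}{llll}
\hline
Knots & Fluctuations of $\wb$ & Limit law & Locations of the outliers\\
\hline
$0<\nu<1/5$ & $n^{-1/2}$ & normal & almost all\\
$1/5\le\nu<1/3$ & $n^{-\nu}$ along a subsequence & two-point & all but countably many\\
$\nu=1/3$ & $n^{-1/3}$ & lattice, along subsequences & all\\
$1/3<\nu<1/2$ & $n^{-1/3}$ & Chernoff & all\\
\hline
\end{tabular}
\end{center}

This covers every exponent allowed by Boente and Mart\'{\i}nez (2021). The first threshold comes from Diophantine approximation. The customary order $n^{1/5}$, which is the one used in their numerical study, lies on the non-normal side. We also show that a different smoother cannot cure the problem, and that a simple change of functional does.

The closest earlier results concern decision trees. B\"uhlmann and Yu (2002) and Banerjee and McKeague (2007) showed that, when a step function is fitted to a smooth regression, the split point follows the cube-root asymptotics of Chernoff (1964) and Kim and Pollard (1990) and passes this rate on to the other parameters. There the discontinuity is imposed by the working model. Here the loss, the fitted functions and the contamination are all smooth. It is also known that redescending smoothers can produce edges (Chu \textsl{et al.}, 1998), and that redescending estimators oscillate when the population criterion has tied minima (Freedman and Diaconis, 1982). In our setting the population minimizer is unique. The idea that a transition layer is pinned by a lattice is borrowed from the physics of dislocations (Peierls, 1940).

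Section \ref{sec:est} describes the estimators and the contaminations. Section \ref{sec:main} gives the limit laws, and Section \ref{sec:fix} introduces the modified estimator. Section \ref{sec:final} discusses what remains open. The proofs are in the Appendix.

\section{The robust estimators and the contaminations}\label{sec:est}

\subsection{The $MM$-estimator and its functional}

Let $\cS_k$ be the space of functions $\sum_jg_j(x_j)$, where each $g_j$ is a spline of order $\ell\ge2$ with simple knots $1/k,\dots,(k-1)/k$. Cubic splines correspond to $\ell=4$. Put $K=q+\dim\cS_k-1$. Given bounded losses $\rho_0$ and $\rho_1$, the $S$-scale and the $MM$-estimator of Boente and Mart\'{\i}nez (2021) are
\begin{align}
\ws&=\inf\Big\{s>0:\ \inf_{b\in\R^q,\,g\in\cS_k}\frac1{n-K}\sum_{i=1}^n\rho_0\Big(\frac{Y_i-b\tr Z_i-g(X_i)}{s}\Big)\le\frac12\Big\},\label{scale}\\
(\wb,\widehat g)&\in\mathop{\rm argmin}_{b\in\R^q,\,g\in\cS_k}\ \frac1n\sum_{i=1}^n\rho_1\Big(\frac{Y_i-b\tr Z_i-g(X_i)}{\ws}\Big).\label{mm}
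\end{align}
The functionals $\sigma(P)$ and $\beta(P)$ are defined in the same way, with expectations under $P$ in place of averages and with $g$ ranging over all measurable additive functions.

\subsection{The contaminations}\label{sec:cont}

Let $P_0$ be the law of $(Y,Z,X)$ under \eqref{plam}, and write $Z=h(X)+U$ with $h(X)=\E_0(Z\mid X)$. Fix a compact interval $I\subset(0,1)$ of positive length and a smooth function $w:\R\to(0,\infty)$ with $w'<0$ and $w(0)=1$. Throughout, smooth means infinitely differentiable.

Let $A>0$, and let $\gamma(x)=\gamma_0+\gamma_1x$ with $\gamma_0,\gamma_1\in\R^q$ and $\|\gamma\|=|\gamma_0|+|\gamma_1|$. For $t\in I$, the law $Q_t$ of an outlier is obtained from $P_0$ by reweighting the density of $X$ in proportion to $w(x_1-t)$ and adding $A+\gamma(X_1)\tr U$ to the response. The observations are independent with law
\begin{equation}\label{Pt}
P_t=(1-\alpha_t)P_0+\alpha_tQ_t,\qquad \frac{\alpha_t}{1-\alpha_t}=\E_0\,w(X_1-t).
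\end{equation}
Thus the outliers have a shifted level and a slightly different slope. The odds of being an outlier are $w(X_1-t)$, so outliers prevail exactly when $X_1<t$.

The fraction $\alpha_t$ can be arbitrarily small. For $w(x)=2/(1+e^{x/a})$ and $I=[a,2a]$ we have $\alpha_t=O(a)$. The law of the covariates is then at most three times the uncontaminated one, so there are no leverage points.

\section{Asymptotic distribution under contamination}\label{sec:main}

We use the following assumptions.

\begin{enumerate}[label=\textbf{C\arabic*}]
\item\label{C1} The error $\varepsilon$ is independent of $(Z,X)$. Its density $f_0$ is even and smooth, $f_0'<0$ on $(0,\infty)$, and all derivatives of $f_0$ vanish at infinity.
\item\label{C2} The losses $\rho_0,\rho_1$ are even, non-decreasing on $[0,\infty)$, zero at the origin and equal to 1 outside a compact set. Their second derivatives are Lipschitz, and $\E\rho_0(\varepsilon)=1/2$.
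\item\label{C3} Under $P_0$, $X$ has a smooth positive density on $[0,1]^p$. The vector $U$ is bounded and independent of $X$, with non-singular covariance matrix $\Sigma_U$. The function $\eta$ and the coordinates of $h$ are additive, and their components have Lipschitz derivatives.
\item\label{C4} $k=\lfloor c_0n^\nu\rfloor$, with $c_0>0$ and $0<\nu<1/2$.
\end{enumerate}

\begin{remark}
Normal, Student and Cauchy errors satisfy \ref{C1}, and Tukey's bisquare satisfies \ref{C2}. The coordinates of $X$ may be dependent. Boente and Mart\'{\i}nez (2021) use an additive $h$ for their normal limit and an independent $U$ for their standard errors. Models 1, 4 and 5 of their simulation satisfy \ref{C3}.
\end{remark}

Let $m_1$ be the density of $X_1$ under $P_t$, and put
\[
\pi(x)=\frac{w(x-t)}{1+w(x-t)},\qquad \Pi(x)=\int_0^x\pi\,m_1+\int_x^1(1-\pi)\,m_1 .
\]
Consider the fits that follow the outliers where $x_1\le x$ and the regular observations where $x_1>x$. Let $\bar F(x)$ be the best value of the population criterion among them, at scale $\sigma(P_t)$, and let $\beta+\bb(x)$ be the corresponding coefficient of $Z$. These functions are defined precisely in \eqref{F}.

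From now on we assume that $\|\gamma\|\le\gamma_*$ and $A\ge A_*$. The positive constants $\gamma_*$ and $A_*$ are fixed in the proofs and depend only on $P_0,\rho_0,\rho_1,\ell,w$ and $I$.

\begin{proposition}\label{prop:func}
Assume \ref{C1} to \ref{C3}. For $t\in I$, the minimizer that defines $\beta(P_t)$ is unique. Its first additive component has a single jump, at a point $\tau^*=\tau^*(t)$ which is a smooth and strictly increasing function of $t$. Moreover $c^*=\bar F''(\tau^*)>0$ and, with $\bd=\bb'(\tau^*)$,
\begin{equation}\label{expl}
\beta(P_t)-\beta=\frac1{\Pi(t)}\int_0^t\gamma\,\pi\,m_1+R_1,\qquad
\bd=\frac{m_1(t)}{2\,\Pi(t)}\,\gamma(t)+R_2 .
\end{equation}
The remainders are bounded by $C\|\gamma\|^2$ plus a term that tends to zero uniformly as $A\to\infty$.
\end{proposition}

The vector $\bd$ is the sensitivity of the linear component to the position of the jump. By \eqref{expl}, $\bd\neq0$ for all $t\in I$ when, for instance, $\gamma$ is a small non-zero constant and $A$ is large. Let $V^+$ and $V^-$ be the losses of an observation under the left and right branches of the population fit, and put $\upsilon^2=m_1(\tau^*)\,\E\{(V^+-V^-)^2\mid X_1=\tau^*\}$. This number is positive.

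\begin{theorem}\label{teo:main}
Assume \ref{C1} to \ref{C4}, and let the observations have law $P_t$. Then $\wb-\beta(P_t)=O_P\{\max(k^{-1},n^{-1/3})\}$, and the following statements hold with non-random vectors $\beta_n$.
\begin{enumerate}[label=(\roman*)]
\item If $\nu<1/5$, then for Lebesgue almost every $t\in I$,
\[
\sqrt n\,\Sigma_n^{-1/2}(\wb-\beta_n)\convd N(0,I_q),
\]
where the matrices $\Sigma_n$ are non-random, with eigenvalues bounded away from zero and infinity.
\item If $1/5\le\nu<1/3$ and $\tau^*(t)$ is irrational, then along a subsequence
\[
k(\wb-\beta_n)\convd N\,\bd ,
\]
where $N$ is a Bernoulli variable with parameter in $(0,1)$. For $t$ in a dense $G_\delta$ subset of $I$, the same holds for every $\nu<1/3$.
\item If $\nu=1/3$, then for every $t\in I$ the sequence $k(\wb-\beta_n)$ is tight. Each of its limits has the form $N\bd$, where $N$ is integer valued and not constant.
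\item If $1/3<\nu<1/2$, then for every $t\in I$,
\[
n^{1/3}\{\wb-\beta(P_t)\}\convd\Big(\frac{2\upsilon}{c^*}\Big)^{2/3}\,\mathop{\rm argmin}_{u\in\R}\{u^2+\mathbb B(u)\}\ \bd ,
\]
where $\mathbb B$ is a standard two-sided Brownian motion.
\end{enumerate}
\end{theorem}

\begin{remark}
The thresholds have a simple heuristic explanation. As a function of the position $x$ of the transition, the sample criterion behaves like
\[
\tfrac12c^*(x-\tau_k)^2+\upsilon\,n^{-1/2}\,\mathbb B(x-\tau_k),\qquad \tau_k=\tau^*+\tau'/k+O(k^{-2}),
\]
where $\tau'$ is a constant and $x$ is restricted to the multiples of $1/k$. The restriction has no effect when $k\gg n^{1/3}$. Otherwise, two adjacent positions compete when $k\tau_k$ is within about $(k^3/n)^{1/2}$ of a half-integer. These window lengths are summable over $k$ exactly when $\nu<1/5$.
\end{remark}

One might expect these fluctuations to be hidden by the asymptotic bias. The next result shows that they occur even when there is none.

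\begin{corollary}\label{cor}
Assume \ref{C1} to \ref{C4}. For every $\alpha>0$ there is a law of the form \eqref{Pt}, with $\alpha_t\le\alpha$ and $\bd\ne0$, under which $\wb$ is consistent for the true $\beta$ and the following hold for every $\nu\in[1/5,1/2)$.
\begin{enumerate}[label=(\alph*)]
\item No non-random centring $\beta_n$ makes $\sqrt n(\wb-\beta_n)$ tight, and no non-random centring and scaling of $\bd\tr\wb$ gives a standard normal limit.
\item If $\nu>1/3$, any region of diameter $O_P(n^{-1/2})$ that contains $\wb$ covers $\beta$ with probability tending to zero.
\end{enumerate}
\end{corollary}

\subsection{Other estimators of the same functional}

The arithmetic in Theorem \ref{teo:main} is specific to regression splines, but the loss of the root-$n$ rate is not. Given an integer $m\ge2$ and $\delta>0$, let $\mathcal N$ consist of the laws obtained from \eqref{Pt} by multiplying the odds $w(x_1-t)$ by $e^{\varphi(x_1)}$, where $\varphi$ is smooth and $\|\varphi\|_{C^m}\le\delta$.

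\begin{theorem}\label{teo:nogo}
Assume \ref{C1} to \ref{C3}, and fix $t\in I$ with $\bd\ne0$. Let $\widetilde\beta_n$ be any estimators that converge in probability to $\beta(P)$ at each $P\in\mathcal N$ for which $\beta(P)$ is unique. Then, for every $M<\infty$,
\[
\limsup_{n\to\infty}\ \inf_{P\in\mathcal N}\ \sup_{b\in\R^q}\ P\big(\sqrt n\,|\widetilde\beta_n-b|\le M\big)\le\frac12 .
\]
\end{theorem}

Kernels, penalties and data-driven knots therefore cannot give locally uniform root-$n$ fluctuations, around any centre, as long as they estimate the $MM$-functional.

\section{An estimator with root-$n$ fluctuations on a whole neighbourhood}\label{sec:fix}

Replacing one observation may move the minimizer of a bounded criterion a long way, but at a given scale it moves the minimum value by at most $1/n$. This suggests using only minimum values. Define the profile criterion
\[
\Phi_n(b)=\inf_{g\in\cS_k}\frac1n\sum_{i=1}^n\rho_1\Big(\frac{Y_i-b\tr Z_i-g(X_i)}{\ws}\Big).
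\]
For a fixed level $\lambda>0$, put
\[
\omega_n(b)=\{\lambda+\inf\Phi_n-\Phi_n(b)\}_+,\qquad \wb_\lambda=\frac{\int b\,\omega_n(b)\,db}{\int\omega_n(b)\,db}.
\]
If $\omega_n$ has unbounded support, set $\wb_\lambda=\wb$. This centroid has the same equivariance properties as $\wb$. Averaging a criterion instead of minimizing it is the idea behind the estimators of Johns (1979) and Chernozhukov and Hong (2003). Here the additive part is profiled out, and the weights do not concentrate as $n$ grows.

\begin{theorem}\label{teo:fix}
Assume \ref{C1} to \ref{C4} with $1/8<\nu<1/2$, and let $\lambda>0$ be small enough.
\begin{enumerate}[label=(\alph*)]
\item Under $P_0$, $\sqrt n(\wb_\lambda-\beta)\convd N(0,\Sigma_\lambda)$. As $\lambda\to0$, the matrix $\Sigma_\lambda$ tends to the $MM$ covariance matrix $\sigma^2\,\E\psi_1^2(\varepsilon)\{\E\psi_1'(\varepsilon)\}^{-2}\Sigma_U^{-1}$, where $\psi_1=\rho_1'$.
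\item There are positive constants $\alpha_0,c,C,n_0$ with the following property. Let $n\ge n_0$ and $P=(1-\alpha)P_0+\alpha Q$, where $\alpha\le\alpha_0$ and $Q$ is any law on $\R\times\R^q\times[0,1]^p$. Then there is a vector $\beta_n(P)$ such that, for all $y>0$,
\[
|\beta_n(P)-\beta|\le C(\alpha+n^{-1/2}),\qquad
P\big\{\sqrt n\,|\wb_\lambda-\beta_n(P)|>y\big\}\le Ce^{-cy^2}+Ce^{-cn}.
\]
\end{enumerate}
\end{theorem}

In (b) the law $Q$ may have atoms and arbitrary leverage points.

\section{Final comments}\label{sec:final}

The root-$n$ normal approximation for spline $MM$-estimators does not survive small contaminations at the usual numbers of knots. The cause is the combination of a bounded loss with a fit that adapts locally.

Our results have several limits. Theorem \ref{teo:main} concerns global minimizers, equally spaced knots and the family \eqref{Pt}, with a large shift and a small change of slope. We have not derived limit laws for moderate shifts or for a data-driven $k$. The results are asymptotic, and we have not measured the effects in finite samples. Theorem \ref{teo:fix}(b) gives uniform sub-Gaussian concentration, not uniform asymptotic normality, and its constants deteriorate as $\lambda\to0$.

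\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section{Appendix}

Below, $\rho$ is either $\rho_0$ or $\rho_1$, and $\psi=\rho'$. We write $P=P_t$, $P_n$ for the empirical measure and $\|\cdot\|_2$ for the norm of $L_2(P)$. Put $e=Y-\beta\tr Z-\eta(X)$. The residual of the fit $(\beta+b,g)$ is $e-f$, where
\[
f=b\tr U+G(X),\qquad G=g-\eta+b\tr h .
\]
We call $b$ the slope of $f$. As $b$ ranges over $\R^q$ and $g$ over $\cS_k$, these functions form an affine space $\cF_k$ with direction space $\cD_k=\{b\tr Z+g(X)\}$. By \ref{C3}, for a given bounded $b$ the possible functions $G$ form a translate of $\cS_k$ by a function that is uniformly $O(k^{-2})$.

Define $V_{f,s}=\rho\{(e-f)/s\}-1$, $L=PV_{f,s}$ and $L_n=P_nV_{f,s}$. A dot on $V$ or a prime on $L$ denotes differentiation in $f$. Let $R(v)=R(v,s)=\E\rho\{(\sigma\varepsilon-v)/s\}-1$. This function is smooth, negative and even in $v$, and it vanishes at infinity with all its derivatives. The identity
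\[
R'(v)=\frac1\sigma\int_0^\infty\psi(u)\Big\{f_0\Big(\frac{su-v}\sigma\Big)-f_0\Big(\frac{su+v}\sigma\Big)\Big\}\,du
\]
shows that $R'(v)>0$ for $v>0$ and that $R''(0)>0$. Also $\partial_sR(0,s)<0$. We have $L=\E\phi(X_1,b,G(X))$, where
\[
\phi(x,b,v)=\{1-\pi(x)\}\,\E R(v+b\tr U)+\pi(x)\,\E R\big(v-A+\{b-\gamma(x)\}\tr U\big).
\]

Since $\Pi(t)=\E\max\{\pi(X_1),1-\pi(X_1)\}>1/2$, the equation $R(0,s)\Pi(t)=-1/2$ for the loss $\rho_0$ has a unique root $s$. Fix a compact interval $\cV\subset(0,\infty)$ whose interior contains $\sigma$ and all these roots. Fix also $0<t_0<\min I$ and $\max I<t_1<1$.

All deterministic bounds are uniform in $\vartheta=(s,t)\in\cV\times I$, which is often omitted from the notation. We write $o_*(1)$ for a quantity that tends to zero as $(\gamma,A,k)\to(0,\infty,\infty)$. Up to and including \eqref{convex}, the constants $c,C$ do not depend on $(\gamma,A,k)$. Afterwards they may depend on $(\gamma,A)$, and $k$ is large given $(\gamma,A)$.

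\subsection{Proof of Proposition \ref{prop:func}}\label{sec:A1}

Choose $r_0>0$ such that $R''\ge c$ on $[-2r_0,2r_0]$ and $\rho(3r_0/s)\le1/2$. Then choose $r>0$ small compared with $r_0$. For $|b|\le2r$, the function $v\mapsto\E R(v+b\tr U)$ has a unique, non-degenerate minimizer $v(b)=O(|b|^2)$. Its minimum value $\Psi(b)$ is smooth, even, negative and strongly convex, with Hessian $R''(0)\Sigma_U$ at zero.

The two terms of $\phi$ decouple as $A\to\infty$, and $\pi$ is bounded away from 0 and 1. Hence, for $|b|\le r$, the function $\phi(x,b,\cdot)$ has non-degenerate local minimizers $v^-(x,b)$ near $0$ and $v^+(x,b)$ near $A$. Denote its values there by $\phi^-$ and $\phi^+$. By the implicit function theorem these four functions are smooth in $(x,b,\vartheta,\gamma)$. As $A\to\infty$,
\begin{equation}\label{wells}
v^-\to v(b),\quad v^+-A\to v(b-\gamma(x)),\quad \phi^-\to(1-\pi)\Psi(b),\quad\phi^+\to\pi\,\Psi(b-\gamma(x)),
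\end{equation}
uniformly together with their derivatives. In particular, $\phi^+-\phi^-$ is increasing in $x$ and vanishes at a point $t+o_*(1)$. The excess $\chi=\phi-\min(\phi^+,\phi^-)$ satisfies
\begin{equation}\label{chi}
\chi\ge c\min\{1,(v-v^+)^2,(v-v^-)^2\},\qquad \chi\ge c\min\{1,(v-v^-)^2\}\ \text{ if }x\ge t_1 .
\end{equation}
Define
\begin{equation}\label{F}
F(x,b)=\int_0^x\phi^+m_1+\int_x^1\phi^-m_1,\qquad \bar F(x)=\min_{|b|\le r}F(x,b)=F(x,\bb(x)).
\end{equation}
By \eqref{wells}, $F(x,b)=\Pi(x)\Psi(b)+o_*(1)$, together with derivatives. The function $\Pi$ has a unique, non-degenerate maximum at $t$. So $F$ is strongly convex in $b$, the function $\bb=o_*(1)$ is smooth, and $\bar F$ has a unique, non-degenerate minimizer $\tau(\vartheta)$. Moreover $\tau(\vartheta)-t$ is $o_*(1)$ in $C^1$. Write $L^*=\min\bar F$. For any measurable $G$ and $|b|\le r$,
\begin{equation}\label{decomp}
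L(f)=\min_xF(x,b)+\E\chi(X_1,b,G(X)).
\end{equation}

To exclude large slopes, consider separately the cases $f\le A/2$ and $f>A/2$. This gives the pointwise bound
\[
(1-\pi)R(f)+\pi R(f-A-\gamma\tr U)\ge\max(\pi,1-\pi)R(0)-o_*(1)+c\min(1,f^2)\,1_{\{X_1\ge t_1\}} .
\]
Comparing two independent copies of $U$ shows that $\inf_v\E\min\{1,(v+b\tr U)^2\}\ge c\min(1,|b|^2)$. Therefore, for all $b$ and $G$,
\begin{equation}\label{slope}
L(f)\ge L^*-o_*(1)+c\min(1,|b|^2).
\end{equation}

For $S\subset[0,1]$, let $f_{b,S}$ equal $b\tr U+v^+(X_1,b)$ when $X_1\in S$ and $b\tr U+v^-(X_1,b)$ otherwise. Put $f_x^\circ=f_{\bb(x),[0,x]}$. By \eqref{decomp} and \eqref{slope}, $f^\circ_{\tau(\vartheta)}$ is the unique minimizer of $L$, up to null sets.

The scale $\sigma(P_t)$ solves $L^*=-1/2$ for the loss $\rho_0$. It is smooth in $t$, with bounded derivative, because $\partial_sL^*\le-c$. Hence, for the loss $\rho_1$, the function $\tau^*(t)=\tau(\sigma(P_t),t)$ has derivative $1+o_*(1)$. Finally, in the limit $A\to\infty$, the equation $\partial_bF=0$ and \eqref{wells} give
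\[
\bb(x)=\Pi(x)^{-1}\int_0^x\gamma\,\pi\,m_1+O(\|\gamma\|^2)\ \text{ in }C^1,\qquad \tau=t+O(\|\gamma\|^2).
\]
Since $\Pi'(t)=0$ and $\pi(t)=1/2$, we obtain \eqref{expl}. \qed

\subsection{The population criterion on the spline space}

The intervals $[i/k,(i+1)/k]$ are called cells. Let $B$ be the cardinal $B$-spline of order $\ell$, supported on $[0,\ell]$. The function $T(u)=\sum_{a<0}B(u-a)$ equals 1 for $u\le0$, equals 0 for $u\ge\ell-1$, and decreases strictly in between. For $j\in J=\{j:t_0\le j/k\le t_1\}$, put $T_j=T(kx_1-j)$. We call the $\ell-1$ cells on which $T_j$ varies its \emph{wall}. Define the compact convex sets
\[
\cB_j=\{f\in\cF_k:\|f-AT_j\|_\infty\le r_0\}.
\]

We use three standard facts. For the first two, see de Boor (2001).
\begin{enumerate}[label=(S\arabic*)]
\item The coefficients of the $B$-splines that are active on a cell are bounded by $C$ times the root mean square of the spline on that cell.
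\item A non-zero, compactly supported spline of order $\ell-1$ is non-zero on at least $\ell-1$ cells.
\item (Remez's inequality.) If $g$ is a polynomial of degree less than $\ell$ on a cell, then $|g|\le y\sup|g|$ on a fraction at most $Cy^{1/(\ell-1)}$ of the cell.
\end{enumerate}

Every $B$-spline is active on some cell outside a given wall. The set where $x_1$ is outside the wall is a product set, on which centred additive components are orthogonal for Lebesgue measure. Together with \ref{C3} and (S1), these observations give, for $\Delta\in\cD_k$ with slope $b$,
\begin{equation}\label{norms}
|b|+\|\Delta\|_2\le C\|\Delta\,1_{\{X_1\notin\,\rm wall\}}\|_2,\qquad \|\Delta\|_\infty\le C\sqrt k\,\|\Delta\|_2 .
\end{equation}

Let $G_{j,b}$ be the spline in $x_1$ in which $B(kx_1-a)$ has coefficient $v^+((a+\ell/2)/k,b)$ for $a<j$ and $v^-((a+\ell/2)/k,b)$ for $a\ge j$. Since $\sum_a(a+\ell/2)B(u-a)=u$, this spline is within $Ck^{-2}$ of $v^+$ to the left of the wall and of $v^-$ to the right. Choose the wall to contain the zero of $\phi^+-\phi^-$, and use $\phi<0$ on the wall. With $W=m_1(t)|R(0)|/2$, we get for $|b|\le r$
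\begin{equation}\label{budget}
\inf_{\cF_k}L\le\min_xF(x,b)+\frac{(\ell-1)W+C|b|+o_*(1)}k .
\end{equation}

Write $x_-=(x_2,\dots,x_p)$. Given a spline $G_1(x_1)$, call a cell \emph{high} if $|G_1-v^+|\le1$ on it, \emph{low} if $|G_1-v^-|\le1$ on it, and \emph{bad} otherwise.

\begin{lemma}\label{lem:struct}
Let $f\in\cF_k$ with $|b|\le r$, and let $\xi\ge\max\{\E\chi(X_1,b,G(X)),1/k\}$. Then $G=G_1(x_1)+G_-(x_-)+O(k^{-2})$, where $G_1,G_-\in\cS_k$ and
\begin{equation}\label{split}
\int_0^1\chi(x,b,G_1(x))\,dx+\E\min(1,G_-^2)\le C\xi .
\end{equation}
At most $Ck\xi$ cells are bad. The union $S$ of the high cells consists of at most $Ck\xi$ intervals, and $\E\min\{1,(f-f_{b,S})^2\}\le C\xi$.
\end{lemma}

\begin{proof}
Since $\chi$ is Lipschitz in $v$, we may treat $G$ as a spline at a cost $O(k^{-2})$. By Fubini's theorem there is a point $x_-^0$ such that $G_1=G(\cdot,x_-^0)$ satisfies the first bound in \eqref{split}. On $\{x_1\ge t_1\}$, the second inequality in \eqref{chi} compares both $G$ and $G_1$ with $v^-$. This gives the bound for $G_-=G-G_1$.

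By (S3), on at least half of a bad cell $G_1$ is at distance at least $c$ from both $v^+$ and $v^-$. So each bad cell contributes at least $c/k$ to \eqref{split}. A high cell and a low cell are never adjacent, which bounds the number of intervals in $S$. The last claim follows from \eqref{chi} and \eqref{split}.
\end{proof}

\begin{lemma}\label{lem:land}
There is $c_1>0$ such that, for $\|\gamma\|$ small and $A,k$ large, every $f\in\cF_k$ with $L(f)\le\inf_{\cF_k}L+c_1/k$ belongs to some $\cB_j$, $j\in J$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of counterexamples along which $(\gamma,A,k)\to(0,\infty,\infty)$, $\vartheta$ converges and $L(f)\le\inf_{\cF_k}L+o(1/k)$. By \eqref{slope} and \eqref{budget}, $b\to0$. Then \eqref{decomp} and \eqref{budget} give
\begin{equation}\label{budget2}
k\,\E\chi(X_1,b,G(X))\le(\ell-1)W+o(1).
\end{equation}
Apply Lemma \ref{lem:struct} with $\xi=C/k$. The number of bad cells is bounded. So is the number of low cells at any fixed distance to the left of $t$, because each of them contributes a multiple of $1/k$ to \eqref{split}. The same holds for high cells to the right of $t$. Hence, within $o(1)$ of $t$, there is a stretch that consists of a high cell, a bounded number of bad cells and a low cell.

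Rescale the cells of this stretch to unit length, and divide $G_1$ by its supremum norm on the stretch, which tends to infinity. Along a subsequence the result converges to a spline of norm one that is constant on the first cell and zero on the last. By (S2), applied to its derivative, the limit is non-constant on at least $\ell-1$ cells. Select $\ell-1$ of them. On each, the oscillation of $G_1$ tends to infinity, so (S3) shows that $\phi(x_1,b,G)\to0$ in measure relative to the cell, uniformly in $x_-$. Each selected cell therefore contributes $W+o(1)$ to the left side of \eqref{budget2}, and all the other cells together contribute $o(1)$.

Now repeat the proof of \eqref{split} with the selected cells removed. This may change $G_1$ by a constant, and it replaces $C\xi$ by $o(1/k)$. By (S3), on every remaining cell $G_1$ is uniformly within $o(1)$ of $0$ or of $A$. By Fubini's theorem and (S3), each component of $G_-$ is uniformly within $o(1)$ of a constant. Hence $\|G_-\|_\infty=o(1)$.

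As before, there are high cells just to the left of $t$ and low cells just to the right. By (S1), a high cell and a low cell share no active $B$-spline, so at least $\ell-1$ cells separate them. Since at most $\ell-1$ cells are bad, the selected cells form the wall of some $T_j$ with $j\in J$. All cells to its left are high and all cells to its right are low. Thus $G_1-AT_j=o(1)$ outside the wall, and by (S1) everywhere. This gives $f\in\cB_j$, a contradiction.
\end{proof}

For $f\in\cB_j$ we have
\[
L''_f(\Delta,\Delta)=\E\big[\{(1-\pi)R''(f)+\pi R''(f-A-\gamma\tr U)\}\Delta^2\big].
\]
Outside the wall, the weight in braces is at least $c$. On the wall its absolute value has integral $o_*(1)/k$, because $0<T_j<1$ in the interior. So \eqref{norms} gives
\begin{equation}\label{convex}
c\|\Delta\|_2^2\le L_f''(\Delta,\Delta)\le C\|\Delta\|_2^2,\qquad f\in\cB_j,\ \Delta\in\cD_k .
\end{equation}
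Let $f_j$ be the unique minimizer of $L$ on $\cB_j$, let $b_j$ be its slope, and put $E_j=L(f_j)$. The precision $k^{-3}$ in the next lemma is what the case $\nu=1/5$ requires.

\begin{lemma}\label{lem:exp}
There are smooth functions $\cE(\kappa,x,\vartheta)$ and $\bb(\kappa,x,\vartheta)$, equal to $\bar F(x)$ and $\bb(x)$ at $\kappa=0$, such that at $(\kappa,x)=(1/k,j/k)$, uniformly in $j\in J$,
\begin{equation}\label{expansion}
E_j=\cE+O(k^{-3}),\qquad \partial_\vartheta E_j=\partial_\vartheta\cE+O(k^{-3/2}),\qquad b_j=\bb+O(k^{-3/2}).
\end{equation}
Moreover,
\[
\|f_j-AT_j\|_\infty\le o_*(1)+O(1/k),\qquad \|f_j-f^\circ_{j/k}\|_2^2\le C/k,\qquad \|\partial_\vartheta f_j\|_2+|\partial^2_\vartheta E_j|\le C.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the shape of the transition.} Fix $(x,b,\vartheta)$ with $|b|\le r$. For $z\in\ell_2(\mathbb Z)$ put
\begin{gather*}
\Gamma_z(u)=v^+(x,b)T(u)+v^-(x,b)\{1-T(u)\}+\sum_az_aB(u-a),\\
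\mathcal J(z)=\int_\R\{\phi(x,b,\Gamma_z(u))-\phi(x,b,\Gamma_0(u))\}\,du .
\end{gather*}
Since $\partial_v\phi$ vanishes at $v^\pm$, the functional $\mathcal J$ is finite and smooth in $z$ and in the parameters. The argument for \eqref{convex} shows that it is strongly convex on a ball around zero, with radius and modulus independent of $(\gamma,A)$. Its gradient at zero comes from $[0,\ell-1]$ only, so it has finitely many non-zero entries and norm $o_*(1)$. Thus $\mathcal J$ has a unique stationary point $z^*$ in the ball. It has norm $o_*(1)$ and depends smoothly on $(x,b,\vartheta)$.

A banded symmetric operator with spectrum in $[c,C]$, $c>0$, has an inverse whose entries are bounded by $C'e^{-c'|a-a'|}$ (Demko \textsl{et al.}, 1984). We have $\bar Hz^*=-\nabla\mathcal J(0)$, where $\bar H$ is the Hessian averaged between $0$ and $z^*$. Hence $|z_a^*|\le Ce^{-c|a|}$. For large $|a|$, the $a$-th entry of $\nabla\mathcal J$ vanishes at $z=0$ for all parameter values. Differentiating $\nabla\mathcal J(z^*)=0$ therefore shows, by induction, that every parameter derivative of $z^*$ also decays exponentially.

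The function $\zeta(u)=\partial_v\phi(x,b,\Gamma_{z^*}(u))$ decays exponentially as well. By stationarity, it is orthogonal to every $B(\cdot-a)$.

\emph{Step 2: an approximate minimizer.} Let $\kappa=1/k$, $x=j/k$ and $u=kx_1-j$. Take $\widetilde f=b\tr U+\widetilde G\in\cF_k$ with $\widetilde G=G_{j,b}+\sum_az^*_aB(u-a)+O(k^{-2})$. By Taylor's formula, $\widetilde G=\bar G+O(k^{-2})$, where
\begin{align*}
\bar G={}&v^+(x+\kappa u,b)T(u)+v^-(x+\kappa u,b)\{1-T(u)\}+\sum_az_a^*B(u-a)\\
&+\kappa\,\partial_x(v^+-v^-)(x,b)\sum_{a<0}(a+\ell/2-u)B(u-a).
\end{align*}
The last sum vanishes outside $[0,\ell-1]$. It follows that
\begin{equation}\label{force}
\partial_v\phi(x_1,b,\widetilde G)=\zeta(u)+O(k^{-1}e^{-c|u|}+k^{-2}).
\end{equation}
The right side has $L_1$ norm $O(1/k)$, so replacing $\widetilde G$ by $\bar G$ changes $L$ by $O(k^{-3})$. Hence
\[
L(\widetilde f)=F(x,b)+\kappa\int m_1(x+\kappa u)\{\phi(x+\kappa u,b,\bar G)-\phi^\pm(x+\kappa u,b)\}\,du+O(k^{-3}).
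\]
Here the sign is $+$ for $u<0$ and $-$ for $u>0$, and the integral is over $0\le x+\kappa u\le1$. The integrand and its derivatives in $(\kappa,x,b,\vartheta)$ are $O(e^{-c|u|})$. Expand it to first order in $\kappa$ and extend the two resulting integrals to $\R$. This gives
\[
L(\widetilde f)=F+\kappa F_1+\kappa^2F_2+O(k^{-3}),
\]
where $F_1$ and $F_2$ are smooth functions of $(x,b,\vartheta)$.

We next bound $L'_{\widetilde f}(g)$ for $g\in\cS_k$. Use \eqref{force}, and replace the density of $X$ at $(x_1,x_-)$ by its value at $(x,x_-)$. By the Cauchy--Schwarz inequality, the total error is $O(k^{-3/2})\|g\|_2$. In the main term, for each $x_-$, the function $\zeta$ is integrated against the spline $g(\cdot,x_-)$. Only the $B$-splines cut by the ends of $[0,1]$ contribute, and their contribution is exponentially small. Thus $|L'_{\widetilde f}(g)|\le Ck^{-3/2}\|g\|_2$.

\emph{Step 3: conclusion.} By the choice of $r$, we have $\|\widetilde f-AT_j\|_\infty\le r_0/2$. By \eqref{convex}, the minimizer of $L$ among the elements of $\cB_j$ with slope $b$ is within $O(k^{-3/2})$ of $\widetilde f$ in $L_2$. It is therefore within $O(1/k)$ uniformly, and its value is $L(\widetilde f)+O(k^{-3})$.

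The function $F+\kappa F_1+\kappa^2F_2$ is strongly convex in $b$ for small $\kappa$. Let $\bb(\kappa,x,\vartheta)$ be its minimizer and $\cE$ its minimum. Minimizing over $|b|\le r$ produces an interior local minimizer of $L$ on $\cB_j$, which is $f_j$ by convexity. This proves the first and third relations in \eqref{expansion}, and the bounds on $f_j-AT_j$ and $f_j-f^\circ_{j/k}$.

Differentiating $L'_{f_j}=0$ and using \eqref{convex} gives $\|\partial_\vartheta f_j\|_2\le C$, and then $|\partial^2_\vartheta E_j|\le C$. A function that is $O(k^{-3})$ on a fixed rectangle and has bounded second derivatives has first derivatives $O(k^{-3/2})$. This proves the remaining relation.
\end{proof}

Put $V_j=V_{f_j,s}$ and $d_{ij}=|i-j|/k$. Lemma \ref{lem:exp} gives, for $i\ne j$,
\begin{equation}\label{incr}
\|f_i-f_j\|_2^2\le Cd_{ij},\qquad |E_i-E_j|\le Cd_{ij},\qquad c/k\le\|V_i-V_j\|_2^2\le Cd_{ij}.
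\end{equation}
For the lower bound, let $i<j$ and consider the outliers with $|\sigma\varepsilon|\le r_0$ and $X_1$ in the right half of $[i/k,(i+1)/k]$. For these observations $V_i=0$ and $V_j\le-1/2$. The same reasoning shows that $\upsilon>0$.

\subsection{The sample criterion}

Fix $t$ and put $\delta_n=(k\log n/n)^{1/2}$. Since $\nu<1/2$, we have $\sqrt k\,\delta_n\to0$ and $\delta_n^2=o(n^{-1/2})$.

Consider sums of at most four functions of the form $\pm V_{f,s}$ or $\pm\dot V_{f,s}\,a$. Here $s\in\cV$, $a\in\cD_k$ has $\|a\|_2\le1$, and either $f\in\cF_k$ or $f=f_{b,S}$ with $S$ a union of cells. The functions $\rho$ and $\psi$ have bounded variation, and $\dim\cD_k=O(k)$. So this class has uniform $L_2$ entropy at most $Ck\log(n/y)$ at radius $y\le1$ (van der Vaart and Wellner, 1996, Section 2.6). Apply Talagrand's inequality, as in Gin\'e and Guillou (2001), on dyadic ranges of the $L_2$ and supremum norms. With probability tending to one, every $g$ in the class satisfies
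\begin{equation}\label{ep}
|(P_n-P)g|\le C(\delta_n\|g\|_2+\delta_n^2\|g\|_\infty+n^{-2}).
\end{equation}

Let $f_j+\Delta_j$ be any minimizer of $L_n$ on $\cB_j$, and let $\wE_j=\wE_j(s)$ be the minimum value.

\begin{lemma}\label{lem:sample}
With probability tending to one, the following hold for all $s\in\cV$ and $i,j\in J$.
\begin{enumerate}[label=(\alph*)]
\item $L_n$ attains its minimum over $\cF_k$, and every minimizer lies in some $\cB_j$.
\item $\|\Delta_j\|_\infty\le C\delta_n$, the slope of $\Delta_j$ has norm at most $C(\log n/n)^{1/2}$, and $|\wE_j-L_n(f_j)|\le C\delta_n^2$.
\item $|\wE_i-\wE_j-L_n(f_i)+L_n(f_j)|\le C\delta_n^2\sqrt{d_{ij}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lemma \ref{lem:land}, $L$ has a minimizer $f^*$ over $\cF_k$. Suppose that $L_n(f)\le L_n(f^*)$, and put $\xi=L(f)-L^*+1/k$. By \eqref{ep}, \eqref{budget} and \eqref{slope}, we have $|b|\le r$. Lemma \ref{lem:struct} then gives a set $S$, made of at most $Ck\xi$ intervals, with $\|V_{f,s}-V_{f_{b,S},s}\|_2^2\le C\xi$.

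At most $(k+1)^{2m}$ unions of cells consist of $m$ intervals. Hoeffding's inequality and a union bound over $m$, $S$ and a grid in $(b,s)$ give $|(P_n-P)V_{f_{b,S},s}|\le C\delta_n\sqrt\xi$. Together with \eqref{ep}, this yields $|L_n(f)-L(f)|\le C\delta_n\sqrt\xi$. The same bound holds for $f^*$, so
\[
L(f)-L(f^*)\le C\delta_n\sqrt\xi .
\]
Since $L(f^*)\le L^*+C/k$, we deduce first that $\xi\le C/k$, and then that $L(f)-L(f^*)\le C\delta_n/\sqrt k=o(1/k)$. Now apply Lemma \ref{lem:land}.

(b) Write $\Delta=\Delta_j$. By \eqref{convex} and \eqref{ep}, $c\|\Delta\|_2^2\le C\delta_n\|\Delta\|_2+C\delta_n^2$. This gives $\|\Delta\|_2\le C\delta_n$ and the bound on $\wE_j$. It also gives $\|\Delta\|_\infty\le C\sqrt k\delta_n\to0$, so the minimizer is interior.

Define $\Delta^0\in\cD_k$ by $L''_{f_j}(\Delta^0,a)=-(P_n-P)(\dot V_{f_j,s}\,a)$ for all $a\in\cD_k$. A linear functional of norm $M$ on $(\cD_k,\|\cdot\|_2)$ is represented, with respect to $L''_{f_j}$, by an element $a$ with $\|a\|_2\le CM$ and $\|a\|_\infty\le CM\sqrt k$. By Bernstein's inequality, its value at $\Delta^0$ is at most $CM(\log n/n)^{1/2}$ in absolute value. The exceptional probability is smaller than any prescribed power of $1/n$ if $C$ is large. Apply this to the coordinates of the slope, for which $M\le C$, and to the $B$-spline coefficients, for which $M\le C\sqrt k$. A union bound over $j$ and a polynomial grid in $s$ show that $\Delta^0$ satisfies the first two bounds in (b).

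Expand the equation $P_n(\dot V_{f_j+\Delta,s}\,a)=0$ for $\|a\|_2\le1$. Taylor's formula and \eqref{ep} give
\[
|L''_{f_j}(\Delta-\Delta^0,a)|\le C\|\Delta\|_\infty(\|\Delta\|_2+\delta_n+\sqrt k\,\delta_n^2)+Cn^{-2}.
\]
Hence $\|\Delta-\Delta^0\|_2\le C\delta_n\|\Delta\|_\infty+Cn^{-2}$. By \eqref{norms} and $\sqrt k\delta_n\to0$, we get $\|\Delta\|_\infty\le C\delta_n$, and then $\|\Delta-\Delta^0\|_2\le C\delta_n^2$. This proves (b).

(c) The function $f_i+\Delta_j$ belongs to $\cB_i$. Therefore $\wE_i-\wE_j-L_n(f_i)+L_n(f_j)\le P_ng$, where
\[
g=V_{f_i+\Delta_j,s}-V_{f_i,s}-V_{f_j+\Delta_j,s}+V_{f_j,s}.
\]
We have $|g|\le C\delta_n\min(1,|f_i-f_j|)$, and $d_{ij}\ge\delta_n^2$ for $i\ne j$. So \eqref{ep} and \eqref{incr} bound $(P_n-P)g$ by $C\delta_n^2\sqrt{d_{ij}}$. The linear terms of $Pg$ vanish because $L'_{f_i}=L'_{f_j}=0$. Thus $|Pg|\le C\delta_n^2\|f_i-f_j\|_2$, which obeys the same bound. Interchanging $i$ and $j$ completes the proof.
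\end{proof}

\begin{lemma}\label{lem:walk}
Let $s_n\in\cV$ be non-random, and let $\widehat s=s_n+O_P(n^{-1/2})$ lie in $\cV$. Evaluate $E_j$ and $V_j$ at $s_n$. Let $j_0$ minimize $E_j$, let $\wj$ minimize $\wE_j(\widehat s)$, and put $d_n=\max(k^{-1},n^{-1/3})$. Then $|\wj-j_0|=O_P(kd_n)$. For each fixed $M$, uniformly in $|j-j_0|\le Mkd_n$,
\begin{equation}\label{walk}
\wE_j(\widehat s)-\wE_{j_0}(\widehat s)=E_j-E_{j_0}+(P_n-P)(V_j-V_{j_0})+o_P\big(\sqrt{d_n/n}\big).
\end{equation}
\end{lemma}

\begin{proof}
Put $d=d_{jj_0}\ge1/k$. By \eqref{expansion}, replacing $s_n$ by $\widehat s$ changes $E_j-E_{j_0}$ by $O_P(n^{-1/2})\,d$. By \eqref{ep} and $\|\partial_sf_j\|_2\le C$, it changes $(P_n-P)V_j$ by $O_P(\delta_nn^{-1/2})=o_P\{(nk)^{-1/2}\}$. With Lemma \ref{lem:sample}(c), this proves \eqref{walk} with the remainder $o_P(1)\sqrt{d/n}+O_P(n^{-1/2})\,d$, uniformly over $J$.

By \eqref{incr} and $d_{ij}\ge1/n$,
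\begin{equation}\label{fourth}
\E\{\sqrt n(P_n-P)(V_i-V_j)\}^4\le Cd_{ij}^2 .
\end{equation}
The maximal inequality in Theorem 10.2 of Billingsley (1999) then gives
\[
P\Big\{\max_{d\le 2D}|\sqrt n(P_n-P)(V_j-V_{j_0})|\ge y\Big\}\le CD^2y^{-4}.
\]
By \eqref{expansion} and the non-degeneracy of $\bar F$, we have $E_j-E_{j_0}\ge cd^2$ for $d\ge C/k$. Take $y$ to be a small multiple of $\sqrt nD^2$, so that the last probability is at most $C(nD^3)^{-2}$. Summing over dyadic $D\ge Md_n$ and letting $M\to\infty$ proves the rate.
\end{proof}

\begin{lemma}\label{lem:scale}
There are non-random functions $\sigma_k(t)=\sigma(P_t)+\sigma'(t)/k+O(k^{-2})$, with $\sigma'$ bounded, whose Lipschitz constants in $t$ are bounded independently of $(\gamma,A,k)$. They satisfy
\[
\ws-\sigma_k=(P_n-P)\varsigma_n+o_P(n^{-1/2}),
\]
where the functions $\varsigma_n$ are non-random and bounded independently of $(\gamma,A,k)$.
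\end{lemma}

\begin{proof}
Use the loss $\rho_0$. By \eqref{expansion} and $\bar F=\Pi R(0)+o_*(1)$, we have $\partial_sE_j\le-c$ and $|\partial_tE_j|\le C$, with constants that do not depend on $(\gamma,A)$. So the equation $\min_jE_j=-1/2$ has a unique root $\sigma_k(t)$ in the interior of $\cV$, with the stated Lipschitz property. Its expansion follows from $\min_jE_j=\min_x\cE(1/k,x,\vartheta)+O(k^{-2})$ and the implicit function theorem.

Apply Lemmas \ref{lem:sample} and \ref{lem:walk} with $s_n=\sigma_k$ and $\widehat s=\sigma_k+y/\sqrt n$, for fixed $y$. Since $E_{\wj}\ge E_{j_0}$, we get $0\ge\wE_{\wj}-\wE_{j_0}\ge-O_P(\sqrt{d_n/n})$. Therefore
\[
\min_{\cF_k}L_n(\cdot,\sigma_k+y/\sqrt n)=-\frac12+\frac{y\,\partial_sE_{j_0}}{\sqrt n}+(P_n-P)V_{j_0}+o_P(n^{-1/2}).
\]
The left side is non-increasing in $y$. By \eqref{scale}, $\ws$ is the scale at which it crosses $-1/2-K/(2n)$, and $K/n=o(n^{-1/2})$. The claim follows with $\varsigma_n=-V_{j_0}/\partial_sE_{j_0}$.
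\end{proof}

\subsection{Proofs of Theorem \ref{teo:main} and Corollary \ref{cor}}

\begin{proof}[Proof of Theorem \ref{teo:main}]
Use the loss $\rho_1$, and apply Lemma \ref{lem:walk} with $s_n=\sigma_k$ and $\widehat s=\ws$. By Lemma \ref{lem:sample}(a), we may take $\wj$ to be the index of the set $\cB_j$ that contains the fit \eqref{mm}. Let $\tau_k=\tau_k(t)$ minimize $\cE(1/k,\cdot,\sigma_k(t),t)$. The implicit function theorem and Lemma \ref{lem:scale} give
\begin{equation}\label{tauk}
\tau_k=\tau^*+\tau'/k+O(k^{-2}),
\end{equation}
where $\tau'=\tau'(t)$ is bounded and does not depend on $k$. Put $j_1=\lfloor k\tau_k\rfloor$, so that $j_0-j_1=O(1)$. Lemmas \ref{lem:exp}, \ref{lem:sample}(b) and \ref{lem:walk} yield
\begin{equation}\label{rep}
\wb=\beta+b_{j_1}+\frac{\wj-j_1}k\,\bd+o_P(d_n),\qquad \beta+b_{j_1}=\beta(P_t)+O(1/k).
\end{equation}
This proves the stated rate. In (ii) and (iii) we take $\beta_n=\beta+b_{j_1}$.

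\emph{Proof of (iv).} Let $j(u)=j_0+\lfloor ukn^{-1/3}\rfloor$. Since $kn^{-1/3}\to\infty$, \eqref{expansion} gives $n^{2/3}(E_{j(u)}-E_{j_0})\to c^*u^2/2$, locally uniformly. The bound $\|f_j-f^\circ_{j/k}\|_2^2\le C/k=o(n^{-1/3})$ gives
\[
n^{1/3}\,{\rm Var}(V_{j(u)}-V_{j(u')})\to\upsilon^2|u-u'| .
\]
By Lindeberg's theorem, the finite-dimensional laws of $n^{2/3}(P_n-P)(V_{j(u)}-V_{j_0})$ converge to those of $\upsilon\mathbb B(u)$. Tightness follows from \eqref{fourth}. So the process in \eqref{walk}, multiplied by $n^{2/3}$, converges weakly on compact sets to $c^*u^2/2+\upsilon\mathbb B(u)$. The limit has a unique minimizer, and the sample minimizers are tight by Lemma \ref{lem:walk}. The argmax theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2), Brownian scaling and \eqref{rep} give (iv).

\emph{Two adjacent positions.} From now on $\nu\le1/3$, so $\wj-j_1=O_P(1)$. For $j-j_1=O(1)$, \eqref{expansion} and a Taylor expansion around the midpoint give
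\begin{equation}\label{D}
D_j:=E_{j+1}-E_j=\frac{c^*+o(1)}{k^2}\Big(j+\frac12-k\tau_k\Big)+O(k^{-3}).
\end{equation}
By \eqref{walk},
\begin{equation}\label{duel}
\sqrt{nk}\,(\wE_{j+1}-\wE_j)=\sqrt{nk}\,D_j+\sqrt{nk}\,(P_n-P)(V_{j+1}-V_j)+o_P(1).
\end{equation}
By \eqref{incr}, the variance of the second term on the right is bounded away from zero and infinity. That term is asymptotically normal, since its summands are $O(\sqrt{k/n})$.

\emph{Proof of (iii).} If $\nu=1/3$, then $\sqrt{nk}\,D_j$ is bounded. For each fixed integer $i$, the probability that $\wE_{j_1+i+1}<\wE_{j_1+i}$ therefore stays bounded away from zero. So no limit of $\wj-j_1$ is constant, and (iii) follows from \eqref{rep}.

\emph{Proof of (ii).} If $\nu<1/3$, the random terms in \eqref{walk} are $O_P\{(nk)^{-1/2}\}=o_P(k^{-2})$. Every $j\notin\{j_1,j_1+1\}$ has $E_j\ge E_{j_0}+ck^{-2}$. Hence $\wj\in\{j_1,j_1+1\}$ with probability tending to one, and the choice is decided by the sign of \eqref{duel} at $j=j_1$. By \eqref{rep}, it suffices to find a subsequence along which $\sqrt{nk}\,D_{j_1}$ is bounded. Note that every large integer is a value of $k$, for some $n$ of order $k^{1/\nu}$.

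If $\tau^*$ is irrational and $y$ is real, there are infinitely many positive integers $k$ for which $|k\tau^*-j-y|<3/k$ for some integer $j$ (Hardy and Wright, 1979, Theorem 440). Take $y=1/2-\tau'$. For these $k$, \eqref{tauk} gives $|j+1/2-k\tau_k|\le C/k$. Thus $j=j_1$, and $D_{j_1}=O(k^{-3})$ by \eqref{D}. Consequently $\sqrt{nk}\,D_{j_1}=O(\sqrt{n/k^5})$, which is bounded when $\nu\ge1/5$.

For the last claim in (ii), consider the relatively open sets
\[
O_k=\{t\in I:\ k\tau_k(t)\notin\mathbb Z,\ |D_{j_1}|<e^{-k}\}.
\]
On any subinterval of $I$, and for all large $k$, the continuous function $k\tau_k(t)$ sweeps across some interval $[j+1/4,j+3/4]$. By \eqref{D}, $D_j$ changes sign during this sweep. So $O_k$ meets the subinterval. By Baire's theorem, $\bigcap_m\bigcup_{k\ge m}O_k$ is a dense $G_\delta$ set. Each of its points has the required subsequence.

\emph{Proof of (i).} By \eqref{expansion}, $\partial_\vartheta(E_{j+1}-E_j)=k^{-1}\partial_\vartheta\bar F'(j/k)+O(k^{-3/2})$. We have
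\[
\bar F'(x)=R(0,s)\{2\pi(x)-1\}m_1(x)+o_*(1),
\]
together with derivatives. At $x=t$, the main term has zero derivative in $s$ and a negative derivative in $t$. Combine this with the Lipschitz bound in Lemma \ref{lem:scale}. It follows that $D_j$, evaluated at $(\sigma_k(t),t)$, decreases in $t$ at speed at least $c/k$ on an interval $\{|t-j/k|\le c\}$. For $\gamma_*$ small and $A_*$ large, this interval contains every $t$ with $j_1(t)=j$.

Summing over $j$, the set of $t$ with $|D_{j_1}|\le y$ has measure at most $Ck^2y$. As $\nu<1/5$, we can choose $\theta>0$ such that $\sqrt{nk}\,k^{-3-\theta}\to\infty$. Take $y=k^{-3-\theta}$. The Borel--Cantelli lemma shows that $\sqrt{nk}\,|D_{j_1}|\to\infty$ for almost every $t$. For such $t$, \eqref{duel} gives $P(\wj=j_0)\to1$.

Let $f=f_{j_0}$ at scale $\sigma_k$, and write the fit \eqref{mm} as $f+\Delta$. Lemmas \ref{lem:exp}, \ref{lem:sample} and \ref{lem:scale} give $\|\Delta\|_\infty=O_P(\delta_n)$. For a unit vector $z\in\R^q$, let $a\in\cD_k$ represent the functional $\Delta\mapsto z\tr(\text{slope of }\Delta)$ with respect to $L''_f$. Expand $P_n(\dot V_{f+\Delta,\ws}\,a)=0$ around $(f,\sigma_k)$, as in Lemma \ref{lem:sample}(b). The remainder is $O_P(\delta_n^2)$, so
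\[
z\tr(\wb-\beta-b_{j_0})=-(P_n-P)\big\{\dot V_{f,\sigma_k}\,a+\partial_sL'_f(a)\,\varsigma_n\big\}+o_P(n^{-1/2}).
\]
By \eqref{norms} and \eqref{convex}, $\|a\|_2$ and the variance of $\dot V_{f,\sigma_k}a$ lie between positive constants that do not depend on $(\gamma,A)$. Since $\partial_sR'(0,s)=0$, Lemma \ref{lem:exp} gives $|\partial_sL'_f(a)|\le o_*(1)+O(k^{-1/2})$. The variance of the expression in braces is therefore bounded away from zero and infinity. That expression is linear in $z$ and bounded by $C\sqrt k=o(\sqrt n)$. Lindeberg's theorem gives (i), with $\beta_n=\beta+b_{j_0}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Choose $w$ and $I$ so that $\alpha_t\le\alpha$ on $I$. Fix a small $\gamma_1\ne0$ and then a large $A$. By \eqref{wells}, the derivative of $\beta(P_t)$ in $\gamma_0$ is close to a positive multiple of the identity. So the equation $\beta(P_t)=\beta$ has a solution $\gamma_0(t)$ that is continuous in $t$. By \eqref{expl}, it equals $-\bar x\gamma_1$ up to an error that is small relative to $|\gamma_1|$, where
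\[
\bar x=\int_0^tx\,\pi\,m_1\Big/\int_0^t\pi\,m_1<t .
\]
Then $\gamma(t)$ is close to $(t-\bar x)\gamma_1$, so $\bd\ne0$. Along this curve of solutions $\tau^*$ is continuous and close to $t$. It is thus not constant, and it takes an irrational value. At such a point, the claims follow from Theorem \ref{teo:main}, the convergence of types theorem, and the fact that Chernoff's law is continuous and not normal.
\end{proof}

\subsection{Proof of Theorem \ref{teo:nogo}}

The argument uses the Hellinger modulus of the functional, in the spirit of Donoho and Liu (1991). Let $\varphi$ be smooth and supported on $[-1,1]$, with $\varphi(0)=1$. For small $a>0$, let $P^y$ be the law obtained by multiplying the odds by $\exp\{y\varphi((x_1-\tau^*)/a)\}$. For $y$ small enough, depending on $a$, we have $P^y\in\mathcal N$ and the analysis of Section \ref{sec:A1} applies. The Hellinger distance between $P^y$ and $P^{y'}$ is at most $C\sqrt a\,|y-y'|$.

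At $y=0$, the derivatives in $y$ of $F$ and $\partial_bF$ are $O(a)$ for both losses. Hence so is the derivative of $\sigma(P^y)$. In contrast, $\partial_y\partial_xF=m_1\,\partial_y(\phi^+-\phi^-)$ at the minimizer of $F$. This number does not depend on $a$, and it is close to $m_1(t)R(0)/2\ne0$. Differentiating the equations $\partial_xF=0$ and $\partial_bF=0$ gives
\begin{equation}\label{deriv}
\partial_y\beta(P^y)\big|_{y=0}=c_2\,\bd+O(a),
\end{equation}
where $c_2\ne0$ does not depend on $a$.

Suppose that the conclusion fails. Then there are $\theta>0$, a subsequence and centres $\beta_n(P)$ such that $P\{\sqrt n|\widetilde\beta_n-\beta_n(P)|\le M\}\ge1/2+\theta$ for all $P\in\mathcal N$. If $|y-y'|\le c\theta/\sqrt{na}$, the laws of the two samples are within $\theta$ in total variation. The two balls of radius $M/\sqrt n$ must then intersect. Dividing $[0,y]$ into steps of this length gives
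\[
|\beta_n(P^y)-\beta_n(P^0)|\le CM\sqrt a\,y/\theta+2M/\sqrt n .
\]
By consistency, $\beta_n(P^y)\to\beta(P^y)$. Let $n\to\infty$ and then $y\to0$. The derivative in \eqref{deriv} is thus at most $CM\sqrt a/\theta$ in norm, which is impossible for small $a$. \qed

\subsection{Proof of Theorem \ref{teo:fix}}

In this proof $L$ is computed under $P_0$, so that $L(f)=\E R(f)$. As in Section \ref{sec:A1},
\begin{gather}
L(f)-R(0)\ge c\,\E\min(1,f^2)\ge c'\min(1,|b|^2),\label{clean1}\\
L(f)-\Psi(b)\ge c\,\E\min\{1,(G-v(b))^2\}\qquad\text{if }|b|\le r .\label{clean2}
\end{gather}

(a) Let $V^{b,s}=V_{f,s}$ with $f=b\tr U+v(b)$. Inequality \eqref{ep} also holds under $P_0$, with these functions included. For each $|b|\le r$, some element of $\cF_k$ with slope $b$ has $G=v(b)+O(k^{-2})$. Thus \eqref{ep} and \eqref{clean2} show that the infimum of $L_n$ at slope $b$ equals
\[
\Psi(b,s)+(P_n-P_0)V^{b,s}+O_P(\delta_n^2+k^{-4}),
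\]
uniformly in $|b|\le r$ and $s\in\cV$. The remainder is $o_P(n^{-1/2})$ because $1/8<\nu<1/2$.

By \eqref{ep} and \eqref{clean1}, $\ws\to\sigma$ in probability. For small $\lambda$, they also show that $\omega_n(\beta+\cdot)$ is supported in $\{|b|<r\}$ with probability tending to one. The functions $V^{b,s}$ form a Lipschitz parametric class. So, uniformly in $|b|\le r$,
\[
\omega_n(\beta+b)=\big\{\widehat\lambda-\Psi(b,\ws)-(P_n-P_0)V^{b,\sigma}+o_P(n^{-1/2})\big\}_+ ,
\]
where $\widehat\lambda$ does not depend on $b$ and converges in probability to $\lambda+\Psi(0,\sigma)$.

The function $\{\widehat\lambda-\Psi(b,\ws)\}_+$ is even in $b$, so its centroid is zero. Use the expansion $(y-z)_+=y_+-z1_{\{y>0\}}+O(|z|1_{\{|y|\le|z|\}})$. With $\Psi=\Psi(\cdot,\sigma)$ and $\mathcal O=\{b:\Psi(b)<\Psi(0)+\lambda\}$, we obtain
\[
\wb_\lambda-\beta=(P_n-P_0)\Upsilon_\lambda+o_P(n^{-1/2}),\qquad
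\Upsilon_\lambda=-\frac{\int_{\mathcal O}b\,V^{b,\sigma}\,db}{\int_{\mathcal O}\{\lambda+\Psi(0)-\Psi(b)\}\,db}.
\]
The function $\Upsilon_\lambda$ is bounded, which gives the normal limit.

Now let $\lambda\to0$. The set $\mathcal O$ is symmetric, with diameter $O(\sqrt\lambda)$, and
\[
V^{b,\sigma}=V^{0,\sigma}-\psi_1(\varepsilon)\,b\tr U/\sigma+O(|b|^2).
\]
Integration by parts shows that $\int_{\mathcal O}b\,\nabla\Psi(b)\tr\,db$ equals $I_q$ times the denominator of $\Upsilon_\lambda$. Also $\nabla\Psi(b)=\sigma^{-2}\,\E\psi_1'(\varepsilon)\,\Sigma_U\,b+O(|b|^2)$. Hence $\Upsilon_\lambda\to\sigma\psi_1(\varepsilon)\Sigma_U^{-1}U/\E\psi_1'(\varepsilon)$ uniformly, which proves (a).

(b) Let $\mathcal G$ be the set of samples for which
\[
\big|(P_n-P_0)\,\varphi\big(\{Y-b\tr Z-g(X)\}/s\big)\big|\le C_0\alpha_0
\]
for all $b$, all $g\in\cS_k$, all $s>0$ and each of the functions $\varphi(u)=\rho_0(u)$, $\rho_1(u)$ and $u\rho_0'(u)$. These classes are bounded and have uniform entropy $O\{k\log(2/y)\}$. Take $C_0$ to be a suitable constant and $n$ large. The bounded differences inequality (McDiarmid, 1989) then gives $P(\mathcal G)\ge1-Ce^{-cn}$ for every $P$ in the neighbourhood.

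Let $\alpha_0$ be small. On $\mathcal G$, \eqref{clean1} gives $\ws=\sigma+O(\alpha_0)$. For the loss $\rho_0$ and $s\in\cV$, it also shows that every near-minimizer $f$ of $L_n(\cdot,s)$ has $\E_0\min(1,f^2)=O(\alpha_0)$. For such $f$ and every $s'\in\cV$,
\[
-s'\,\partial_sL_n(f,s')\ge\E\{(\sigma\varepsilon/s')\rho_0'(\sigma\varepsilon/s')\}-C\sqrt{\alpha_0}\ge c .
\]
So $\inf_{\cF_k}L_n(\cdot,s)$ decreases at speed at least $c$ on $\cV$.

Suppose that two samples in $\mathcal G$ differ in $m$ observations. At each scale their criteria differ by at most $m/n$. Their scales therefore differ by at most $Cm/n$. Since $u\psi_1(u)$ is bounded, their profiles $\Phi_n$ and weights $\omega_n$ also differ by at most $Cm/n$, uniformly in $b$. Furthermore, on $\mathcal G$,
\[
c\min(1,|b|^2)-C\alpha_0\le\Phi_n(\beta+b)-\inf\Phi_n\le C|b|^2+C\alpha_0 .
\]
Take $\lambda<c/2$ and $\alpha_0$ small relative to $\lambda$. Then $\omega_n$ is supported in the unit ball around $\beta$, and its integral is bounded below. Hence $\wb_\lambda$ is $C/n$-Lipschitz on $\mathcal G$ for the Hamming distance.

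Extend each coordinate to all samples with the same Lipschitz constant. Let $\beta_n(P)$ be the expectation of this extension under $P$. The bounded differences inequality gives the tail bound in (b). Coupling a sample from $P$ with one from $P_0$, so that they differ in at most $\alpha n$ places on average, gives $|\beta_n(P)-\beta_n(P_0)|\le C\alpha$. Finally, (a) and the tail bound under $P_0$ give $|\beta_n(P_0)-\beta|\le Cn^{-1/2}$. \qed

\section*{References}
\small
\begin{description}[font=\normalfont,itemsep=0pt]
\item Banerjee, M. and McKeague, I. W. (2007). Confidence sets for split points in decision trees. \textsl{Ann. Statist.}, 35, 543--574.
\item Bianco, A. and Boente, G. (2004). Robust estimators in semiparametric partly linear regression models. \textsl{J. Statist. Plann. Inference}, 122, 229--252.
\item Billingsley, P. (1999). \textsl{Convergence of Probability Measures}, 2nd ed. Wiley.
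\item Boente, G. and Mart\'{\i}nez, A. M. (2021). A robust spline approach in partially linear additive models. arXiv:2107.12987.
\item Boente, G., Salibi\'an-Barrera, M. and Vena, P. (2020). Robust estimation for semi-functional linear regression models. \textsl{Comput. Statist. Data Anal.}, 152, 107041.
\item B\"uhlmann, P. and Yu, B. (2002). Analyzing bagging. \textsl{Ann. Statist.}, 30, 927--961.
\item Cattaneo, M. D., Feng, Y. and Shigida, B. (2024). Uniform estimation and inference for nonparametric partitioning-based M-estimators. arXiv:2409.05715.
\item Chernoff, H. (1964). Estimation of the mode. \textsl{Ann. Inst. Statist. Math.}, 16, 31--41.
\item Chernozhukov, V. and Hong, H. (2003). An MCMC approach to classical estimation. \textsl{J. Econometrics}, 115, 293--346.
\item Chu, C. K., Glad, I. K., Godtliebsen, F. and Marron, J. S. (1998). Edge-preserving smoothers for image processing. \textsl{J. Amer. Statist. Assoc.}, 93, 526--541.
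\item de Boor, C. (2001). \textsl{A Practical Guide to Splines}, revised ed. Springer.
\item Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses of band matrices. \textsl{Math. Comp.}, 43, 491--499.
\item Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. \textsl{Ann. Statist.}, 19, 633--667.
\item Freedman, D. A. and Diaconis, P. (1982). On inconsistent M-estimators. \textsl{Ann. Statist.}, 10, 454--461.
\item Gin\'e, E. and Guillou, A. (2001). On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals. \textsl{Ann. Inst. H. Poincar\'e Probab. Statist.}, 37, 503--522.
\item Hardy, G. H. and Wright, E. M. (1979). \textsl{An Introduction to the Theory of Numbers}, 5th ed. Oxford University Press.
\item He, X. and Shi, P. (1996). Bivariate tensor-product B-splines in a partly linear model. \textsl{J. Multivariate Anal.}, 58, 162--181.
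\item Johns, M. V. (1979). Robust Pitman-like estimators. In \textsl{Robustness in Statistics}, 49--60. Academic Press.
\item Kim, J. and Pollard, D. (1990). Cube root asymptotics. \textsl{Ann. Statist.}, 18, 191--219.
\item McDiarmid, C. (1989). On the method of bounded differences. In \textsl{Surveys in Combinatorics}, 148--188. Cambridge University Press.
\item Omelka, M. and Salibi\'an-Barrera, M. (2010). Uniform asymptotics for S- and MM-regression estimators. \textsl{Ann. Inst. Statist. Math.}, 62, 897--927.
\item Peierls, R. (1940). The size of a dislocation. \textsl{Proc. Phys. Soc.}, 52, 34--37.
\item Salibi\'an-Barrera, M. and Zamar, R. H. (2004). Uniform asymptotics for robust location estimates when the scale is unknown. \textsl{Ann. Statist.}, 32, 1434--1447.
\item Smucler, E. (2016). Asymptotic statistical properties of redescending M-estimators in linear models with increasing dimension. arXiv:1612.05951.
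\item van der Vaart, A. W. and Wellner, J. A. (1996). \textsl{Weak Convergence and Empirical Processes}. Springer.
\item Yohai, V. J. (1987). High breakdown-point and high efficiency robust estimates for regression. \textsl{Ann. Statist.}, 15, 642--656.
\end{description}

\end{document}
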